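# A Short Convergence Proof for Sequential Block Merging

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential block merging (SBM) is an algorithm of Wang et al. (2022) for minimizing a separable function under arbitrary order constraints. We give a short, self-contained proof that it stops at an optimal solution after finitely many steps. The assumptions are the original ones: each loss is convex, is differentiable, and has a minimizer. When a block has several optimal values, a case the algorithm leaves unspecified, we take the value nearest to zero. The proof needs no induction on the recursion of the inner loop. It rests on the observation that the multiplier of the newly added edge never increases during that loop.

## Introduction

Let $(\mathcal V,\mathcal E)$ be a directed acyclic graph on $\mathcal V=\{1,\dots,p\}$. Isotone optimization is the problem

$$\min_{\mathbf x}\ f(\mathbf x)=\sum_{v\in\mathcal V}f_v(x_v)\quad\text{s.t.}\quad x_u\le x_v\ \ \text{for all }(u,v)\in\mathcal E. \tag{1}$$

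A chain with squared losses gives isotonic regression, which is solved by pooling adjacent violators (Ayer et al. 1955). The SBM algorithm of Wang et al. (2022) extends this method to every graph. Its outer loop joins two blocks of variables along a violated edge. If a multiplier then becomes negative, a recursive inner loop splits and rejoins the new block. Their main result, Theorem 2, says that the algorithm converges to an optimal solution.

There are two obstacles to a proof. The inner loop recomputes block values without a line search, so descent is not automatic. Also, without strict convexity an outer iteration can leave the objective unchanged.

This paper makes three contributions.

(1) We prove that the inner loop terminates by a direct monotonicity argument, with no auxiliary optimization problems.

(2) We deduce the convergence theorem for convex differentiable losses that have minimizers, taking the block value nearest to zero when it is not unique. For strictly convex losses, this deduction takes a few lines.

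(3) Under the same conditions, the proof applies whichever violated edge or negative multiplier is selected at each step.

We first discuss earlier work, then describe the algorithm and state the results. Complete proofs are in the Appendix.

## Related Works

Wang et al. (2022) analyze the inner loop as a primal active set method. Each layer of the recursion solves a sequence of problems with mixed equality and inequality constraints and decreasing optimal values. They treat the outer loop as a dual active set method. The details are in their supplementary material, which was not available to us, so our comparison is with the outline in their main text. We use none of their lemmas.

Our outer loop argument starts from the usual principle of dual active set methods: the objective increases, and there are finitely many active sets (Goldfarb and Idnani 1983; Best and Chakravarti 1990). Kovac and Smith (2009) apply this principle to forests of active edges in total variation regression. For strongly convex losses on trees, Chen, Li, and Su (2023) use the multiplier of a new edge as a parameter and move it monotonically by design. For SBM, its monotonicity has to be proved. Termination under every pivot rule is known for linear complementarity problems with K-matrices (Foniok et al. 2009).

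The use of level sets in Lemma 1 is classical (Robertson, Wright, and Dykstra 1988). Our treatment of iterations that leave the objective unchanged is in the spirit of the analysis of cycling in the network simplex method (Cunningham 1979). Won and Jung (2024) show that non-unique block values can make a related partitioning algorithm fail, which is a reason to treat them explicitly.

## The SBM Algorithm

### Blocks and Outer Loop

**Assumption 1.** *Each $f_v:\mathbb R\to\mathbb R$ is convex, is differentiable, and has a minimizer.*

For nonempty $B\subseteq\mathcal V$, put

$$\varphi_B(z)=\sum_{v\in B}f_v'(z).$$

This function is continuous and nondecreasing. It has a root between the smallest and the largest of any chosen minimizers of the $f_v$, so its roots form a nonempty closed interval. Wang et al. do not say which root to take when there are several. **We take $z_B$ to be the root nearest to zero.**

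**Definition 1.** The state of the algorithm is a *forest* $F\subseteq\mathcal E$, that is, a set of edges with no undirected cycle. Its components are the *blocks*. On each block $B$, set $x_v=z_B$ and $g_v=f_v'(x_v)$. The *multipliers* $\lambda_h$ vanish for $h\notin F$ and satisfy

$$g(U):=\sum_{v\in U}g_v=\sum_{h\text{ enters }U}\lambda_h-\sum_{h\text{ leaves }U}\lambda_h\qquad\text{for all }U\subseteq\mathcal V. \tag{2}$$

For singletons $U$, these are the stationarity equations, and the other cases follow by summation. Since $g(B)=0$ on each block, removing leaves one at a time shows that they have exactly one solution. Thus $F$ determines $\mathbf x$, $\mathbf g$ and $\boldsymbol\lambda$.

An edge $(u,v)$ is *violated* if $x_u>x_v$. To *merge* an edge is to add it to $F$, and to *split* it is to remove it. The variables are recomputed after either operation.

> **Algorithm 1: SBM (Wang et al. 2022)**
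>
> Start from a forest with $\boldsymbol\lambda\ge0$, for example $F=\emptyset$.
> While some edge of $\mathcal E$ is violated:
> 1. Merge a most violated edge $e$, called the *entering edge*.
> 2. Let $T$ be the tree of $F$ containing $e$, and call SOLVE($T$).
>
> **SOLVE($S$):** Set $R=S\setminus F$.
> While some edge of $S$ has a negative multiplier:
> 1. Split an edge of $S$ with the smallest multiplier, and add it to $R$.
> 2. While some edge of $S$ is violated, merge it.
> 3. If some edge of $R$ has a negative multiplier, call SOLVE($R$).

### Inner Loop

The inner loop is the call SOLVE($T$). In every call we have $T\setminus F\subseteq R\subseteq S$. Indeed, this holds on entry, the call adds the edges it splits to $R$, and its nested calls split only edges of $R$. Step 2 of SOLVE therefore repairs all of $T$. As $\mathbf x$ is initially constant on $T$, we obtain:

**(P)** *No edge of $T$ is violated just before a split, or when the inner loop ends.*

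The original pseudo-code initializes $R$ by the test $x_u\ne x_v$, and the other edges of $S$ are held as equalities. This differs from Algorithm 1 only in that an edge between two blocks of equal value is merged, which leaves $\mathbf x$ unchanged. Our proofs cover this version too, since they require only $x_u\ge x_v$ of an inner merge.

### Convergence Analysis

Consider an outer iteration that starts with $\boldsymbol\lambda\ge0$, and write $e=(i,j)$. The tree $T$ consists of $e$ and two old blocks, $T^+\ni i$ and $T^-\ni j$, whose old values satisfy $z^+>z^-$. We use the same symbol for a tree and its vertex set.

Call an edge *releasable* if it lies in $T^+$ and points away from $i$, or lies in $T^-$ and points toward $j$.

**Lemma 1.** *Under Assumption 1, the inner loop splits only releasable edges. In particular, it never splits $e$.*

This restriction makes $\lambda_e$ monotone. Once $\lambda_e$ has stopped changing, each of $T^+$ and $T^-$ can be examined separately, from its root outward.

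**Lemma 2.** *Under Assumption 1, the inner loop terminates. At its end, $\boldsymbol\lambda\ge0$ and no edge of $T$ is violated.*

**Theorem 1** (Theorem 2 of Wang et al. 2022). *Under Assumption 1, with $z_B$ the root of $\varphi_B$ nearest to zero, SBM stops after finitely many operations at an optimal solution of (1). The same holds if any violated edge may enter and any edge of $S$ with a negative multiplier may be split.*

If block values are unique, as they are for strictly convex losses, the convention on $z_B$ is no restriction. Otherwise, it is needed only in Step 2 of the proof of Theorem 1. By translation, zero may be replaced by any fixed reference point. We do not claim that the outer loop terminates under every other way of choosing among several roots.

## Conclusions

We have proved finite convergence of SBM for convex differentiable losses that have minimizers, with non-unique block values chosen nearest to zero. The recursion enters the argument only through property (P) and the fact that every nested call splits an edge. The rest follows from the balance equation (2), convexity, and the finiteness of the set of forests.

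## Appendix: Proofs

We use two elementary facts.

*Symmetry.* Reversing all edges and replacing each $f_v(z)$ by $f_v(-z)$ turns a run into a run. It negates $\mathbf x$ and $\mathbf g$, preserves $\boldsymbol\lambda$, and exchanges $T^+$ and $T^-$.

*Cycles.* There are finitely many forests, so an infinite sequence of them contains a *cycle*, a stretch that ends at the forest where it began. We read a cycle periodically. On a cycle, a monotone function of the forest is constant, and an edge is added at some time if and only if it is removed at some time.

### Proof of Lemma 1

Let $\mathbf g^0$ and $\boldsymbol\lambda^0\ge0$ be the values before $e$ entered. Consider the state just before a split. By induction $e\in F$, and by (P) no edge of $T$ is violated. We claim that

$$g_v\le g_v^0\ \text{ on }T^+,\qquad \lambda_e\ge0,\qquad g_v\ge g_v^0\ \text{ on }T^-. \tag{3}$$

Since $x_i=x_j$ and $z^+>z^-$, we have $x_i\le z^+$ or $x_j\ge z^-$. By symmetry, assume $x_i\le z^+$.

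Let $U=\{v\in T^+:x_v>z^+\}$. It misses $i$, so it is a union of current blocks, and $g(U)=0$. No edge of $T^+$ leaves $U$, so (2) gives $g^0(U)\ge0$. Since $g_v\ge g^0_v$ on $U$, equality holds throughout $U$. On the rest of $T^+$ we have $x_v\le z^+$. Hence $g_v\le g_v^0$ on all of $T^+$, and

$$\lambda_e=-g(T^+)\ge-g^0(T^+)=0.$$

Now let $L=\{v\in T^-:x_v<z^-\}$. The only edge of $F$ that can cross its boundary is $e$, which would enter it, so $g(L)\ge0$. No edge of $T^-$ enters $L$, so $g^0(L)\le0$. Since $g_v\le g_v^0$ on $L$, equality holds throughout $L$. On the rest of $T^-$ we have $x_v\ge z^-$. This proves (3).

Let $h\ne e$ be a non-releasable edge of $T$, and let $D$ be the component of $T-h$ that does not contain $e$. If $h\in T^+$, then $h$ leaves $D$, and

$$\lambda_h=-g(D)\ge-g^0(D)=\lambda_h^0\ge0.$$

If $h\in T^-$, then $h$ enters $D$, and $\lambda_h=g(D)\ge g^0(D)=\lambda^0_h\ge0$. So only releasable edges can have negative multipliers. ∎

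### Proof of Lemma 2

By Lemma 1, every inner split or merge acts on a releasable edge. Consider an operation on an edge $(u,v)$ of $T^+$. Let $z=x_u$ before the operation, and let $A$ be the part of the block of $u$ that lies in $T^+$. Then

$$\begin{aligned}&\text{a split removes from }A\text{ a set }B\text{ with }\varphi_B(z)<0,\\&\text{a merge adds to }A\text{ a set }B\text{ with }\varphi_B(z)\ge0.\end{aligned} \tag{4}$$

The first statement holds because $\varphi_B(z)=\lambda_{uv}$ by (2). The second holds because $z_B=x_v\le z$. Primes will denote values after an operation.

**Step 1: $\lambda_e$ never increases.** By symmetry, it suffices to consider an operation in $T^+$ that changes the block of $e$. Then $i\in A$, and the part $C$ of this block in $T^-$ is unchanged. By (2),

$$\lambda_e=\varphi_C(z)=-\varphi_A(z).$$

If $z'\le z$, then $\lambda_e'=\varphi_C(z')\le\lambda_e$. If $z'>z$, then (4) gives

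$$\lambda_e'=-\varphi_{A'}(z')\le-\varphi_{A'}(z)\le-\varphi_A(z)=\lambda_e.$$

**Step 2: there is no cycle.** Every nested call and every pass through the main loop of SOLVE makes a split, and there are fewer than $p$ consecutive merges. An infinite inner loop therefore contains a cycle with a split. By Step 1, $\lambda_e$ is constant on this cycle.

By symmetry, assume that some edge of $T^+$ is split on the cycle. Choose such an edge $(u,v)$ with $u$ nearest to $i$. The path from $i$ to $u$ then never changes. Let $A$ be the part in $T^+$ of the current block of $u$. It changes only as in (4), with $z=x_u$. Moreover,

$$\varphi_A(x_u)=\beta$$

throughout the cycle, where the constant $\beta$ is $-\lambda_e$ if $i\in A$ and $0$ otherwise.

Let $y$ be the value of $x_u$ just before a split of $(u,v)$. Before that split, $\varphi_A(y)=\beta$. After it, (4) gives

$$\varphi_A(y)>\beta. \tag{5}$$

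Inequality (5) then persists. It implies $x_u<y$, so by (4):

- a further split gives $\varphi_{A'}(y)\ge\varphi_{A'}(x_u)>\beta$;
- a merge gives $\varphi_{A'}(y)\ge\varphi_A(y)+\varphi_B(x_u)>\beta$.

So the forest before the split of $(u,v)$ never recurs, a contradiction.

Thus the inner loop terminates. Its stopping test gives $\boldsymbol\lambda\ge0$, and (P) shows that no edge of $T$ is violated. ∎

### Proof of Theorem 1

**Step 1: the objective never decreases.** By Lemma 2, every outer iteration ends, and every outer iterate has $\boldsymbol\lambda\ge0$. If $\mathbf y$ violates no edge of $F$, then convexity and (2) give

$$f(\mathbf y)-f(\mathbf x)\ \ge\ \sum_v g_v(y_v-x_v)=\sum_{(u,v)\in F}\lambda_{uv}(y_v-y_u)\ \ge\ 0. \tag{6}$$

If the algorithm stops, $\mathbf x$ is feasible, and (6) shows that it is optimal.

Suppose that it does not stop, and take a cycle of outer iterates. By Lemma 2, the next iterate $\mathbf x'$ violates no edge of $F$, so (6) gives $f(\mathbf x')\ge f(\mathbf x)$. Hence $f$ is constant on the cycle, and (6) is an equality for $\mathbf y=\mathbf x'$. Each $f_v$ therefore meets its tangent at $x_v$ at the point $x_v'$, so $g_v'=g_v$.

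For strictly convex losses, this gives $\mathbf x'=\mathbf x$. That is impossible, because $\mathbf x$ violates $e$ and $\mathbf x'$ does not, and the proof is complete in this case.

**Step 2: there is no cycle with constant $\mathbf g$.** Let $M$ be the largest $z^+$ on the cycle, and let $m$ be the smallest $z^-$. Since $m<M$, we have $M>0$ or $m<0$. By symmetry, assume $M>0$.

Call $v$ an *anchor* if the interval $I_v=\{z:f_v'(z)=g_v\}$ lies in $[M,\infty)$. At every iterate of the cycle,

$$z_B\ge M\iff\text{the block }B\text{ contains an anchor}. \tag{7}$$

The implication from right to left holds because $z_B\in I_v$ for all $v\in B$. Conversely, suppose that $z_B\ge M$ and $B$ has no anchor. Then the intervals $I_v$, $v\in B$, share a point of $(0,M)$. This point is a root of $\varphi_B$ nearer to zero than $z_B$, a contradiction.

By (7), $T^-$ never contains an anchor. The partition of the anchors into blocks can therefore only become finer, so it is constant on the cycle. In particular, after each iteration all anchors of $T$ lie in one block.

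Fix an iteration with $z^+=M$ and an anchor $a$ in its $T^+$. Let $W$ be the set of vertices that share a block with $a$ at every iterate. Their values are always at least $M$. We compare consecutive outer iterates, between which only the entering edge can be added and only edges of $T$ can be removed.

- *An edge $(u,v)$ with $v\in W$ is never added.* It cannot enter, because $z^-<M$.
- *An edge $(u,v)$ with $u\in W$ is never removed.* If it lies in $T$, then $a\in T$ and $x_v'\ge x_u'\ge M$. By (7), the new block of $v$ contains an anchor, so it is the block of $a$, which contains $u$. Since $T$ is a tree, $(u,v)$ lies in the new forest.

As we are on a cycle, no edge meeting $W$ is ever added or removed. A forest edge with one end in $W$ therefore has both ends in $W$, so $W$ is the whole block of $a$ at every iterate. But in the iteration we fixed, $e$ is added by Lemma 1, and its end $i$ lies in that block. This contradiction proves the theorem. ∎
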